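# Iterative Sketching Is Nearly Memory-Optimal for Constrained Least-Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative sketching solves a constrained Least-squares problem in $d$ variables to relative error $\epsilon\le1$ in $p$ passes by storing about $d\,\delta\,\epsilon^{-1/p}$ numbers. Here $\delta$ bounds the squared Gaussian width of the transformed tangent cone. We prove a nearly matching worst-case lower bound. For $Cp\log d\le\delta\le d$, every randomized $p$-pass algorithm for general convex constraints needs
$$\Omega\!\left(\frac{d\cdot\min\{d,\ \delta\,\epsilon^{-1/p}\}}{p^5\log^2d}\right)$$
bits of memory, whatever its running time. When $\epsilon^{-1/p}\ge C\log d$, the bound already holds for condition number at most 2. For the $\ell_1$ ball, with $\delta\ge Cp\log^4d$, it holds up to a further factor $d^{o(1)}$.

## 1. Introduction

In large regression and imaging problems the data matrix often does not fit in fast memory. It is read from slow storage or regenerated whenever it is needed. A solver then pays for the number of passes it makes over the data and for the size of the summary it keeps.

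Sketching trades one cost against the other. The Classical Sketch (CS) and the Iterative Hessian Sketch (IHS) (Pilanci & Wainwright, 2015; 2016) keep a random projection of the data with $m$ rows. Tang, Golbabaee & Davies (2017) combined them with projected gradient inner loops in the Gradient Projection Iterative Sketch (GPIS), with slow memory as one motivation. In these methods each pass multiplies the squared error by about $\mathcal W^2/m$, where $\mathcal W$ is a Gaussian width that measures the structure imposed by the constraint.

This rate describes one family of algorithms. Other methods could do better by sampling rows, updating the iterate during a pass, or choosing what to store from earlier passes. We show that in the worst case, when the number of passes is moderate, none of them does much better.

### 1.1. Main Contributions

- **The trade-off between passes, memory and accuracy.** For widths $\mathcal W^2\le\delta$ with $Cp\log d\le\delta\le d$, the optimal memory is $d\min\{d,\delta\epsilon^{-1/p}\}$, up to the word length and a factor $p^5\log^2d$ (Corollary 1). So the better of iterative sketching and storing $A^TA$ is nearly optimal among all algorithms.

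- **Hardness without ill-conditioning.** If $\epsilon^{-1/p}\ge C\log d$, the lower bound holds when $A^TA$ has condition number at most 2 (Theorem 2).

- **The Gaussian width is a threshold.** In the same range of $\delta$, an algorithm with $md$ bits needs $\Omega((\delta/(m\log d))^{1/5})$ passes even to approximate the optimum within a factor 2 (Theorem 3). One pass suffices with a sketch of $C\delta$ rows.

- **The Lasso.** For $\delta\ge Cp\log^4d$, the trade-off holds over the $\ell_1$ ball up to a further factor $d^{o(1)}$ (Theorem 4). When all parameters are fixed powers of $d$, this gives the exact optimal number of passes, apart from boundary cases (Corollary 2).

### 1.2. Background

For $A\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$ and a compact convex set $\mathcal K$, let
$$x^\star\in\arg\min_{x\in\mathcal K}\{f(x):=\|y-Ax\|^2\},\qquad f^\star=f(x^\star).$$
Unmarked norms are Euclidean or spectral, and $\|v\|_A=\|Av\|$. First order optimality gives
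$$f(x)-f^\star\ge\|x-x^\star\|_A^2\qquad(x\in\mathcal K).\tag{1}$$
Let $\mathcal C$ be the cone generated by $\mathcal K-x^\star$. The Gaussian width of a set $T$ is $\mathcal W(T)=\mathbb E\sup_{v\in T}\langle\xi,v\rangle$, with $\xi$ standard Gaussian. We write $\mathcal W=\mathcal W(A\mathcal C\cap\mathbb S^{n-1})$, taken to be 0 if $A\mathcal C=\{0\}$. Given $\mathcal C$, it depends only on $A^TA$ up to scale, and $\mathcal W^2\le\operatorname{rank}A$.

The closest earlier lower bounds restrict the algorithm or concern other models. Pilanci & Wainwright (2016) bound estimators that see a single pair $(SA,Sy)$. Mai et al. (2023) bound the size of one oblivious sketch for sparse regression and the Lasso. Lacotte & Pilanci (2020) find optimal rates within a class of sketch-preconditioned methods without constraints.

For unrestricted algorithms, Clarkson & Woodruff (2009) treat unconstrained regression in one pass with entrywise updates. Kacham & Woodruff (2022) show that approximating the Lasso value takes $\Omega(d)$ bits of communication. Steinhardt & Duchi (2015) and Braverman et al. (2016) study the statistical risk of sparse regression under memory and communication limits. A trade-off with exponent $1/p$ was recently established for streaming set cover (Assadi & Sundaresan, 2026). We know of no earlier multi-pass lower bound for constrained Least-squares that captures the product $d\,\delta\,\epsilon^{-1/p}$.

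Our proofs use pointer chasing (Nisan & Wigderson, 1993; Guha & McGregor, 2008) and product codes (Elias, 1954). Using one variable for each local codeword is an idea from linear programming decoding (Feldman, Wainwright & Karger, 2005). The new part is the embedding of these objects in Least-squares problems of small width.

## 2. Iterative Sketching in the Streaming Model

Throughout, $C$ and $c$ are sufficiently large and sufficiently small positive absolute constants, and $d\ge C$, $p\ge1$, $0<\epsilon\le1$.

**Definition 1.** Let $\mathcal K\subseteq[-2^B,2^B]^d$. An instance $(A,y)$ is *admissible* if it has at most $2^B$ rows, its entries are integers of magnitude at most $2^B$, $f^\star\ge1$, and $\mathcal W^2\le\delta$.

The conditions on $B$ and $f^\star$ fix a numerical precision, so that upper and lower bounds can both be counted in bits.

**Definition 2.** A *$p$-pass algorithm with $M\ge1$ bits* reads the rows of $(A,y)$ in their given order $p$ times and retains at most $M$ bits between rows. It knows $\mathcal K$ and all parameters, and its computation and randomness are unlimited. It is *$\epsilon$-accurate* if, on every admissible instance, with probability at least $2/3$ it outputs $\hat x\in\mathcal K$ with
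$$f(\hat x)\le(1+\epsilon)f^\star.\tag{2}$$

We also consider the solution-error criterion of the IHS literature,
$$\|\hat x-x^\star\|_A^2\le\epsilon\|x^\star\|_A^2.\tag{3}$$

The benchmark is the outer loop of GPIS, with an inner tolerance $\tau=\epsilon/20$.

> **Algorithm 1 (iterative sketching).** For $t=1,\dots,p$:
> 1. Draw a fresh $S\in\mathbb R^{m\times n}$ with independent entries $\pm m^{-1/2}$, one column at a time.
> 2. If $t=1$, accumulate $SA$ and $Sy$ in one pass, and set $f_1(x)=\|S(Ax-y)\|^2$.
> 3. If $t>1$, accumulate $SA$ and $g=A^T(A\tilde x-y)$ in one pass, and set $f_t(x)=\|SA(x-\tilde x)\|^2+2\langle g,x\rangle$.
> 4. Find $x^t\in\mathcal K$ with $f_t(x^t)\le\min_{\mathcal K}f_t+\tau$. Store a rounding $\tilde x$ with $\|\tilde x-x^t\|_A^2\le\tau$.
>
> Output $x^p$.

Step 4 does not access the data. It can be done with $O(\|SA\|\operatorname{diam}(\mathcal K)/\sqrt\tau)$ accelerated projected gradient steps (Beck & Teboulle, 2009).

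## 3. Complexity Analysis

### 3.1. General Theory

All our bounds are expressed through the critical sketch size
$$m_\star=\min\{d,\ \delta\,\epsilon^{-1/p}\}.$$

**Theorem 1 (Upper bound).** *Let $\delta\ge\log(2p)$. For every $\mathcal K$, Algorithm 1 with $m=\lceil C\delta\epsilon^{-1/p}\rceil$ is $\epsilon$-accurate. Hence $O(d\,m_\star(B+\log(d/\epsilon)))$ bits suffice for $p$ passes.*

This is essentially the guarantee of Pilanci and Wainwright, with inexact inner loops and rounding included. It allows $m<d$, a range that the analysis of Tang et al. does not cover. The next two theorems are its converse.

**Theorem 2 (Lower bound for well-conditioned problems).** *Let $Cp\log d\le\delta\le d$, $\epsilon^{-1/p}\ge C\log d$ and $B\ge C\log d$. There is a polytope $\mathcal K$ for which every $\epsilon$-accurate $p$-pass algorithm has*
$$M\ge\frac{c\,d\,m_\star}{p^5\log^2d}.$$
*This holds even if the algorithm need only work when $A^TA$ has condition number at most 2. It also holds with (3) in place of (2).*

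Some restriction on $\epsilon$ is needed here. On such problems, projected gradient descent reduces the solution error by a constant factor per pass while storing only $O(d)$ numbers. Without the bound on the condition number, even constant accuracy is hard.

**Theorem 3 (Lower bound at constant accuracy).** *Let $Cp\log d\le\delta\le d$ and $B\ge Cp\log^2d$. There is an $\ell_1$ ball $\mathcal K$ for which every $1$-accurate $p$-pass algorithm has $M\ge c\,d\,\delta/(p^5\log d)$.*

If $\epsilon^{-1/p}<C\log d$ then $m_\star\le C\delta\log d$. Theorem 3 therefore covers the range that Theorem 2 omits, and we obtain the main result.

**Corollary 1 (The trade-off).** *Let $Cp\log d\le\delta\le d$ and $B\ge Cp\log^2d$. Let $M^\star$ be the least memory of an $\epsilon$-accurate $p$-pass algorithm, in the worst case over $\mathcal K$. For every $\epsilon\in(0,1]$,*
$$\frac{c\,d\,m_\star}{p^5\log^2d}\ \le\ M^\star\ \le\ C\,d\,m_\star\,(B+\log(d/\epsilon)).$$

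In terms of rates, a sketch with $m\ge C\delta$ rows achieves $\epsilon=(C\delta/m)^p$. Any algorithm with $md$ bits, where $m<cd/(p^5\log^2d)$, can only guarantee
$$\epsilon\ge\left(\frac{c\,\delta}{m\,p^5\log^2d}\right)^p.$$

We outline the construction, ignoring powers of $p$ and $\log d$. The optimizer follows a chain of $p$ table look-ups, which $p$ passes cannot complete without storing much of a table. Each of $d$ columns divides its squared norm among $D$ slots. Each slot holds a codeword of length $\delta$ that encodes $\delta$ pointers, so a table has $dD\delta$ entries.

A look-up selects one slot and one pointer in it. Since codewords are far apart, that pointer is held in place by the whole slot, and not just by a $1/\delta$ share of it. A look-up therefore shrinks the squared signal only by a factor $D$, and the end of the chain is still visible at accuracy $\epsilon=D^{-p}$. Choosing among $2^{O(\delta)}$ well separated codewords costs squared width only $O(\delta)$.

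### 3.2. Explicit Bounds for the Lasso

The polytope in Theorem 2 has exponentially many vertices. By decoding the codewords in small steps, we can replace it by an $\ell_1$ ball.

**Theorem 4 (Lasso).** *Let $Cp\log^4d\le\delta\le d$ and $B\ge Cp\log^2d$.*

*(a) For every $\epsilon\in(0,1]$ there is an $\ell_1$ ball $\mathcal K$ for which every $\epsilon$-accurate $p$-pass algorithm has*
$$M\ge d^{\,1-C/\log\log d}\ m_\star/p^5.$$
*This holds even on instances that have a minimizer with at most $\delta$ nonzero entries.*

*(b) If $\epsilon^{-1/p}\ge d^{C/\log\log d}$, the same statement holds for criterion (3), even on instances with $\lambda_{\min}(A^TA)\ge\max_j\|A_j\|^2/(C\log d)$, where $A_j$ is the $j$th column.*

**Corollary 2 (Exact number of passes).** *Fix $0<a<a'<1$ and $\gamma>0$ such that $\gamma/(a'-a)$ is not an integer. Let $\delta=d^a$, $M=d^{1+a'}$, $\epsilon=d^{-\gamma}$ and $B=\lceil\log^3d\rceil$. For large $d$, the optimal worst-case number of passes is exactly $\lceil\gamma/(a'-a)\rceil$, both over all convex sets and over $\ell_1$ balls. Algorithm 1 attains it.*

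Indeed, for fixed $p$, Theorems 1 and 4 show that the memory required is $d^{1+\min\{1,\,a+\gamma/p\}+o(1)}$. The theorems are proved in the supplementary materials.

## 4. Conclusions

For polylogarithmically many passes, and in the stated range of $\delta$, the outer-loop rate $\mathcal W^2/m$ of iterative sketching is optimal up to logarithmic factors and the word length, until the memory is nearly large enough to hold $A^TA$.

The results concern worst-case data and row order, and they do not bound running time. We have not determined the correct polynomial dependence on $p$. We also do not know whether the factor $d^{o(1)}$ for the Lasso can be made polylogarithmic.

## 5. Supplementary Materials

We write $L=\log_2d$, and $\mathbf 1_j$ for a standard basis vector. For $t>0$, $\lfloor t\rfloor_2$ is the largest integer power of two that is at most $t$, and $\lceil t\rceil_2$ is the smallest that is at least $t$.

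### 5.1. The proof for Theorem 1

We use the matrix deviation inequality (Liaw et al., 2017). For a bounded set $T$, with probability at least $1-2\exp(-u^2)$,
$$\sup_{x\in T}\big|\|Sx\|-\|x\|\big|\le C\big(\mathcal W(T)+u\sup_{x\in T}\|x\|\big)/\sqrt m .$$
Fix a vector $z$ that is independent of $S$, and let $V=A\mathcal C\cap\mathbb S^{n-1}$. Apply the inequality with $u^2=\log(20p)$ to $V$ and, if $z\ne0$, to $V\pm z/\|z\|$. These sets have the same width. By polarization, with probability at least $1-0.3/p$, every $v\in A\mathcal C$ satisfies
$$\|Sv\|^2\ge\tfrac12\|v\|^2,\qquad|\langle v,(S^TS-I)z\rangle|\le\rho\|v\|\|z\|,\tag{4}$$
where $\rho=O(\sqrt{\delta/m})$. Our choice of $m$ gives $32\rho^2\le\epsilon^{1/p}/2$.

Let $e=y-Ax^\star$. Take $z=e$ in the first pass and $z=A(\tilde x-x^\star)$ in later passes. With probability at least $0.7$, (4) holds in every pass.

Put $v=A(x^t-x^\star)$ and $G_t=f(x^t)-f^\star=\|v\|^2-2\langle e,v\rangle$. For both types of pass, expanding $f_t$ gives
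$$\tau\ge f_t(x^t)-f_t(x^\star)=\|Sv\|^2-2\langle e,v\rangle-2\langle v,(S^TS-I)z\rangle .$$
Optimality of $x^\star$ gives $\langle e,v\rangle\le0$. Hence $G_t/2\le2\rho\sqrt{G_t}\|z\|+\tau$, and so
$$G_t\le16\rho^2\|z\|^2+4\tau .$$
With $G_0:=f^\star$ we have $\|z\|^2\le2G_{t-1}+2\tau$ in every pass. Therefore $G_t\le\frac12\epsilon^{1/p}G_{t-1}+5\tau$, and
$$G_p\le\tfrac12\epsilon f^\star+10\tau\le\epsilon f^\star.$$

The stored objects are $\sqrt m\,SA$, $\sqrt m\,Sy$, $\tilde x$ and $g$. Each entry needs $O(B+\log(d/\epsilon))$ bits. If $m>d$, we store $A^TA$ and $A^Ty$ exactly instead. ∎

If the first pass is replaced by an IHS step from $\tilde x=0$, the same proof gives (3) whenever $\|x^\star\|_A\ge1$.

### 5.2. Two lemmas

Both lemmas are standard, and we include proofs of the forms we need. Let $P$ be a finite set of *pointers*. Let $s_0\in P$ and $\phi_1,\dots,\phi_p:P\to P$ be independent and uniformly random, and put $s_i=\phi_i(s_{i-1})$.

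**Lemma 1 (Pointer chasing).** *Suppose a stream consists of segments of fixed lengths, determined respectively by $\phi_p,\dots,\phi_1,s_0$, in this order. If $|P|\ge10$ and a $p$-pass algorithm with $M$ bits finds $s_p$ with probability at least $3/5$, then $M\ge|P|/(2p^3)$.*

*Proof.* By averaging, fix the algorithm's random bits. Give $\phi_i$ to player $i$ and $s_0$ to player 0. In each pass, each player writes the memory state on a board after its segment. At the end of pass $t$, player $t-1$ also writes $s_{t-1}$. It can do so because, for $t\ge2$, $s_{t-2}$ is already on the board. Let $\Pi_t$ be the board at that time, with $\Pi_0$ empty.

This is a deterministic protocol with independent inputs. So the inputs stay independent given any prefix of the board, and the conditional law of an input changes only when its owner writes.

Let $\Delta_t$ be the expected total variation distance between the law of $s_t$ given $\Pi_t$ and the uniform law. Then $\Delta_0=0$. Let $\Pi'_t$ be the board just after player $t$ writes in pass $t$. Let $\sigma(s)\in[0,1]$ be the distance from uniform of the law of $\phi_t(s)$ given $\Pi'_t$.

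Player $t$ is silent between $\Pi'_t$ and $\Pi_t$, so $\Delta_t=\mathbb E\,\sigma(s_{t-1})$. Player $t-1$ is silent between $\Pi_{t-1}$ and $\Pi'_t$, so $s_{t-1}$ has the same conditional law at those two times. Thus
$$\Delta_t\le\Delta_{t-1}+\frac1{|P|}\sum_{s\in P}\mathbb E\,\sigma(s)\le\Delta_{t-1}+\sqrt{\frac{I(\phi_t;\Pi'_t)}{2|P|}}.$$
The last step uses Pinsker's inequality, Jensen's inequality and the independence of the values $\phi_t(s)$.

Given the other inputs, which are independent of $\phi_t$, the board $\Pi'_t$ is determined by the $t$ messages of player $t$. Hence $I(\phi_t;\Pi'_t)\le pM$. The output is a function of $\Pi_p$, so
$$\tfrac35\le\tfrac1{|P|}+\Delta_p\le\tfrac1{10}+p\sqrt{pM/(2|P|)}.\qquad∎$$

**Lemma 2 (Codes).** *For every $k\ge1$ there is a linear map $\mathrm{Enc}:\mathbb F_2^k\to\mathbb F_2^{8k}$ under which distinct messages differ in at least a quarter of the positions. If $k\ge20$, its coordinate functionals can also be taken nonzero and distinct.*

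*Proof.* Choose the map uniformly. By Hoeffding's inequality, a fixed nonzero message has encoded weight below $2k$ with probability at most $e^{-k}$. So the first property fails with probability at most $(2/e)^k<1$. The second fails with probability at most $(8k)^22^{-k}$. For $k\ge20$ the sum is below 1. ∎

### 5.3. The proof for Theorem 2

**Parameters.** For large absolute constants $C_1,C_2$, set
$$J=\Big\lfloor\frac d{16p}\Big\rfloor_2,\qquad k=\Big\lfloor\frac\delta{C_1pL}\Big\rfloor_2,\qquad D=\Big\lfloor\min\Big\{\frac d\delta,\frac{\epsilon^{-1/p}}{C_2L}\Big\}\Big\rfloor_2 .$$
The hypotheses give $k,D\ge1$ and $J\ge2^{20}$. Let $P=[J]\times[D]\times[k]$, $b=\log_2|P|\le2L$ and $N=8kb$. Then
$$DN\le\frac d{16p},\qquad|P|\ge\frac{c\,d\,m_\star}{p^2L^2}.\tag{5}$$

Identify $P^k$ with $\mathbb F_2^{kb}$. Using Lemma 2, define unit vectors $\psi(w)=(-1)^{\mathrm{Enc}(w)}/\sqrt N$ for $w\in P^k$. Distinct messages satisfy $\langle\psi(w),\psi(w')\rangle\le1/2$. For uniform $w$, the vector $\psi(w)$ has mean zero and covariance $I/N$.

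Partition $[J]$ into $G=\lceil J/(DN)\rceil$ groups of size at most $DN$, and let $\beta(j)$ be the group of $j$. Note that $GDN\le J+DN$.

**The constraint set.** For a pointer $s=(j,u,v)$ and a label $\pi=(\beta,u,v,w)\in[G]\times[D]\times[k]\times P^k$, define
$$\mathrm{out}(s)=(\mathbf 1_j,\ \mathbf 1_{\beta(j),u,v}),\qquad\mathrm{in}(\pi)=(\mathbf 1_{\beta,u}\otimes\psi(w),\ \mathbf 1_{\beta,u,v}).$$
The variable $x$ has blocks $x_i=(x_i^{\rm in},x_i^{\rm out})$ for $0\le i\le p$. Let
$$\mathcal V_0=\{(0,\mathrm{out}(s))\}_{s},\qquad\mathcal V_i=\{(\mathrm{in}(\pi),\mathrm{out}(w_v))\}_{\pi}\quad(i\ge1).$$
These vectors have norm at most 2, and distinct $V,V'\in\mathcal V_i$ satisfy
$$\langle V',V'-V\rangle\ge1/2.\tag{6}$$
Put
$$\eta=\Big\lfloor\frac1{6\sqrt{NDL}}\Big\rfloor_2,\qquad\gamma=\frac{\eta\sqrt N}2\ge\frac1{24\sqrt{DL}},\qquad a_i=\Big(\frac\gamma{12}\Big)^i,$$
and let $\mathcal K=\prod_i a_i\operatorname{conv}\mathcal V_i$. This set does not depend on $s_0$ or the $\phi_i$.

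The total dimension is at most $4(p+1)(J+DN)\le d$. On any remaining coordinates, let $\mathcal K$ be $\{0\}$ and let $A$ act as the identity.

**The data.** Let $w^i_{j,u}=(\phi_i(j,u,v))_{v\in[k]}$. Define matrices $T_i$, with entries in $\{0,\pm1\}$, and $R_i$ by
$$T_i\mathbf 1_j=\sqrt N\sum_{u\in[D]}\mathbf 1_{\beta(j),u}\otimes\psi(w^i_{j,u}),\qquad R_i=\eta\operatorname{diag}\big(T_i,\ \lceil\sqrt N\rceil I\big).$$
Let $(Rx)_i^{\rm in}=R_ix_{i-1}^{\rm out}$ for $i\ge1$, with all other components of $Rx$ equal to zero. Set $A=I-R$. Let $y$ vanish except for $y_0^{\rm out}=12\,\mathrm{out}(s_0)$.

Each row depends on at most one of $\phi_p,\dots,\phi_1,s_0$, so the rows can be ordered as in Lemma 1. Multiplying $(A,y)$ by $1/\eta$ gives integer entries with $O(L)$ bits. We analyze the unscaled instance.

**Conditioning.** We use the matrix Chernoff bound (Tropp, 2012). If $t_j\in\mathbb R^q$ are independent random unit vectors with $\sum_j\mathbb E\,t_jt_j^T\preceq I$, then for $L\ge e$,
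$$\Pr\Big\{\Big\|\sum_jt_jt_j^T\Big\|\ge L\Big\}\le q(e/L)^L.$$
The matrix $T_i$ is block diagonal over the groups. In each group there are at most $DN$ columns. Divided by $\sqrt{DN}$, they are independent unit vectors with second moment $I/(DN)$.

So with probability at least $1-d^2(e/L)^L\ge19/20$, we have $\|T_i\|^2\le NDL$ for every $i$. Assume this event. Then $\|R\|\le1/6$, the singular values of $A$ lie in $[5/6,7/6]$, and $A^TA$ has condition number below 2.

**The minimizer.** Let $V_0^\star=(0,\mathrm{out}(s_0))$. For $i\ge1$, write $s_{i-1}=(j,u,v)$ and let $V_i^\star$ be the vector with label $\pi_i^\star=(\beta(j),u,v,w^i_{j,u})$. Its second part is $\mathrm{out}(s_i)$. We claim that $x^\star=(a_iV_i^\star)_i$ is the minimizer.

Consider $\langle R_i\mathrm{out}(s_{i-1}),\mathrm{in}(\pi)\rangle$. It equals $\eta(\sqrt N+\lceil\sqrt N\rceil)$ at $\pi=\pi_i^\star$. It drops by at least $\eta\sqrt N/2$ if only $w$ changes, and it is at most $\eta\sqrt N$ if $(\beta,u,v)$ changes. So it drops by at least $\gamma$ for every $\pi\ne\pi_i^\star$. Since $\gamma a_{i-1}=12a_i$,
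$$\langle(Rx^\star+y)_i,\ V_i^\star-V\rangle\ge12a_i\qquad(V\in\mathcal V_i,\ V\ne V_i^\star).\tag{7}$$
For $i=0$, (7) follows directly from the definition of $y$.

As $R^Ty=0$,
$$\tfrac12\nabla f(x^\star)=-(Rx^\star+y)+\big[x^\star-R^T(x^\star-Rx^\star)\big].$$
Block $i$ of the bracket has norm at most $2a_i+\frac{\sqrt2}6(a_{i+1}+a_i/6)\le3a_i$. Also $\|V-V_i^\star\|\le4$. By (7), block $i$ of the gradient has nonnegative inner product with every $V-V_i^\star$. This proves the claim.

The residual in the block $x_0^{\rm out}$ shows that $f^\star\ge1$. From $\|y\|=12\sqrt2$ and $\|Ax^\star\|\le3$ we get $f^\star\le400$ and $\|x^\star\|_A^2\le400$.

**The width.** Every $\Delta\in\mathcal C$ has blocks $\Delta_i=\sum_{V\ne V_i^\star}\lambda_{i,V}(V-V_i^\star)$ with $\lambda_{i,V}\ge0$. By (6), $\sum_V\lambda_{i,V}\le4\|\Delta_i\|$. Hence
$$\sum_{i,V}\lambda_{i,V}\le4\sqrt{p+1}\,\|\Delta\|\le5\sqrt{p+1}\,\|A\Delta\|.$$
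So $\mathcal W$ is at most $5\sqrt{p+1}$ times the expected maximum of the variables $|\langle\xi,A(V-V_i^\star)\rangle|$, with $V-V_i^\star$ placed in block $i$. These are absolute values of $2^{O(kL)}$ Gaussians of bounded variance. Thus $\mathcal W^2=O(pkL)$, which is at most $\delta$ for large $C_1$. The scaled instance is admissible.

**Decoding.** If $\hat x$ satisfies (2) or (3), then $\|\hat x-x^\star\|_A^2\le400\epsilon$ by (1). For large $C_2$,
$$400\epsilon\le400(C_2DL)^{-p}<a_p^2/6 .$$
Then $\|\hat x_p^{\rm out}/a_p-\mathrm{out}(s_p)\|<1/2$, and rounding reveals $s_p$. This happens with probability at least $\frac{19}{20}\cdot\frac23>\frac35$. Lemma 1 and (5) finish the proof. ∎

### 5.4. A network that follows pointers

Theorems 3 and 4 use one combinatorial construction. Its parameters are powers of two $J,k\ge2$ and $D\ge1$, an integer $r\ge1$, and an injective linear map $\mathrm{Enc}:\mathbb F_2^k\to\mathbb F_2^\ell$. Pointers are triples $(j,u,v)\in P=[J]\times[D]\times[k]^r$. Each is written as $b=\log_2|P|$ bits, namely those of $j$ followed by those of $(u,v)$.

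**Product encoding.** Fix a stage $i$, a pointer $(j,u,v)$ and a position $h\in[b]$. Consider the array on $[k]^r$ whose entry at $v'$ is bit $h$ of $\phi_i(j,u,v')$. Fix its first $t$ indices to $v_1,\dots,v_t$, and apply $\mathrm{Enc}$ along each remaining direction. Call the result $Y^t$; it is an array on $[\ell]^{r-t}$.

The array $Y^0=Y^0_{j,u,h}$ does not depend on $v$, and $Y^r$ is bit $h$ of $\phi_i(j,u,v)$. Encodings along different directions commute, so for each $\iota\in[\ell]^{r-t}$,
$$\big(Y^{t-1}(q,\iota)\big)_{q\in[\ell]}=\mathrm{Enc}(w)\quad\text{for a unique }w,\quad\text{and}\quad w_{v_t}=Y^t(\iota).\tag{8}$$

**Cells.** Each cell has a finite set of labels.

- Stage $i=0,\dots,p$ has two *state cells*: an *address cell* with labels $j$, and a *control cell* with labels $(u,v)$.
- Stage $i=1,\dots,p$ also has $n_t=b\,\ell^{r-t}$ *decoders* at each level $t\in[r]$, indexed by $(h,\iota)\in[b]\times[\ell]^{r-t}$. Their labels are $(a,w)\in[k]\times\mathbb F_2^k$. At level 1 a label also contains some $u\in[D]$.

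**Wires.** On a wire $e$, each label of the source cell *offers* a set of $D_e$ symbols, and each label of the target cell *claims* one symbol.

A decoder $(h,\iota)$ at level $t$ of stage $i$ receives one control wire and $\ell$ data wires, indexed by $q$. The two state cells of a stage receive $b$ bit wires in total, one for each bit of their labels.

| Wire | Source | Source label offers | Target label claims |
|---|---|---|---|
| control, $t=1$ | control cell of stage $i-1$ | $(u,v_1)$ | $(u,a)$ |
| control, $t>1$ | control cell of stage $i-1$ | $v_t$ | $a$ |
| data $q$, $t=1$ | address cell of stage $i-1$ | $(u',Y^0_{j,u',h}(q,\iota))$ for all $u'\in[D]$ | $(u,\mathrm{Enc}(w)_q)$ |
| data $q$, $t>1$ | decoder $(h,(q,\iota))$ of level $t-1$ | its bit $w_a$ | $\mathrm{Enc}(w)_q$ |
| bit $h$ | decoder $h$ of level $r$ | its bit $w_a$ | its pointer bit $h$ |

The bit wires of stage 0 have no source, and they offer the bits of $s_0$. We have $D_e=D$ on level 1 data wires and $D_e=1$ elsewhere.

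Go through the cells in order. By (8), each cell has exactly one *true label*, all of whose claims are offered by the true labels of its sources. The true labels of the state cells of stage $i$ spell $s_i$.

**Variables.** Let $z_{\alpha,\pi}$ be a variable for each cell $\alpha$ and label $\pi$, and let $z^\star$ be the indicator of the true labels. For a symbol $\sigma$ of a wire $e$:

- $(O_ez)(\sigma)$ is the sum of the source variables whose labels offer $\sigma$;
- $(I_ez)(\sigma)$ is the sum of the target variables whose labels claim $\sigma$.

On a wire without a source, $O_ez$ is the constant indicator of the offered bit. Write $\bar z_\alpha=\sum_\pi z_{\alpha,\pi}$.

Only the level 1 data wires of stage $i$ depend on $\phi_i$, and only the bit wires of stage 0 depend on $s_0$. So the rows of the objectives below can be ordered as in Lemma 1.

### 5.5. The proof for Theorem 3

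Take $D=1$, $k=\ell=2$ and $\mathrm{Enc}$ the identity. Let $J=\lfloor d/(4p)\rfloor_2$ and $2^r=\lfloor\delta/(C_0pL)\rfloor_2$, with $C_0$ a large constant. Then $b\le2L$ and $|P|\ge c\,d\,\delta/(p^2L)$.

Every wire has two symbols. The total number $\nu$ of cells and wires is at most $8pb2^r\le\delta/2$. There are at most $d/2+10pb2^r\le d$ variables, and we pad with zero columns. Let
$$f(z)=1+\Gamma^2\Big(\sum_e\|O_ez-I_ez\|^2+\sum_\alpha(\bar z_\alpha-1)^2\Big),\qquad\Gamma=3(7\nu^2)^{p(r+1)+1}.$$
The constant 1 comes from a zero row of $A$. Let $\mathcal K$ be the $\ell_1$ ball whose radius is the number of cells.

The point $z^\star$ is a minimizer, it is $\delta$-sparse, and $f^\star=1$. Also $\mathcal W^2\le\operatorname{rank}A\le2\nu\le\delta$ and $\Gamma=2^{O(pL^2)}$. So the instance is admissible.

Suppose $z\in\mathcal K$ and $f(z)\le2$. Every residual inside the parentheses is then at most $\zeta=1/\Gamma$ in magnitude. Summing the cell conditions and using the $\ell_1$ constraint shows that the negative entries of $z$ have total magnitude at most $\nu\zeta/2$.

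Let $E_\alpha=\|z_\alpha-z_\alpha^\star\|_1$. Let $E'$ be the largest such error among the sources of $\alpha$, or 0 if there are none. On each incoming wire, the wrong symbol $\sigma$ has $(I_ez)(\sigma)\le E'+\zeta$. So the labels claiming it have total absolute value at most $E'+2\nu\zeta$.

Every wrong label claims a wrong symbol on some wire, and $|\bar z_\alpha-1|\le\zeta$. Hence
$$E_\alpha\le2\nu(E'+2\nu\zeta)+\zeta\le2\nu E'+5\nu^2\zeta .$$
A chain of cells has length at most $p(r+1)+1$. By induction, every cell has $E_\alpha\le(7\nu^2)^{p(r+1)+1}\zeta=1/3$. Rounding reveals $s_p$, and Lemma 1 applies. ∎

### 5.6. The proof for Theorem 4

When $D>1$, the offers that are not claimed leave residuals, and these push back on earlier cells. We choose weights that keep the true labels exactly optimal despite this. Take $\ell=8k$ and $\mathrm{Enc}$ from Lemma 2.

#### 5.6.1. Weights

Let $\theta=1/(32^{r+1}bD)$. Give each cell of stage $i$ a *strength*
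$$g_\alpha=\theta^i\ \text{ for state cells},\qquad g_\alpha=\frac{\theta^{i-1}}{4D\,32^t\,n_t}\ \text{ for decoders of level }t.$$
A wire $e$ into $\alpha$ has weight $\lambda_e=g_\alpha$ if it is a bit wire, $8g_\alpha$ if it is a control wire, and $4g_\alpha/\ell$ if it is a data wire. Let $\Lambda_\alpha$ be the total weight entering $\alpha$. Then
$$g_\alpha\le\Lambda_\alpha\le12b\,g_\alpha,\qquad\sum_\alpha g_\alpha\le3,\qquad\sum_{e\text{ leaving }\alpha}\lambda_eD_e\le g_\alpha/8 .\tag{9}$$
The last sum is at most $g_\alpha/32$ for an address cell, at most $2g_\alpha/31$ for a control cell, and exactly $g_\alpha/8$ for a decoder.

Choose scales $\mu_\alpha\ge g_\alpha$ that do not depend on $s_0$ or the $\phi_i$. The Least-squares variables are $x_{\alpha,\pi}=\mu_\alpha z_{\alpha,\pi}$. Define
$$f=\sum_e\lambda_e\|2O_ez-I_ez\|^2+\sum_\alpha\frac{g_\alpha}2\|z_\alpha\|^2+\sum_\alpha g_\alpha(\bar z_\alpha-1-\eta_\alpha)^2,\tag{10}$$
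where
$$\eta_\alpha=\frac{h_\alpha+6b\mu_\alpha}{g_\alpha},\qquad h_\alpha=-\Lambda_\alpha+2\sum_{e\text{ leaving }\alpha}\lambda_e(2D_e-1)+\frac{g_\alpha}2 .$$
These constants do not depend on $s_0$ or the $\phi_i$ either.

Assume there are at most $d$ labels; we check this in Section 5.6.3. For each unused coordinate $x_q$, add $x_q^2$ to $f$. Let $\mathcal K$ be the $\ell_1$ ball of radius $\sum_\alpha\mu_\alpha$.

#### 5.6.2. The minimizer and its cone

**Lemma 3.** *Let $U=\sum_\alpha\mu_\alpha^2/g_\alpha$ and $Z=\max\{1,\ 14b\max_\alpha g_\alpha/\mu_\alpha^2\}$.*

1. *The point $x^\star$ corresponding to $z^\star$ minimizes $f$ over $\mathcal K$.*
2. *We have $1\le f^\star\le40b^2U$ and $\|x^\star\|_A^2\le b+6$.*
3. *Every column has squared norm at most $Z$, and $\mathcal W^2\le16UZ\ln(2d)$.*
4. *Any $x$ with $\|x-x^\star\|_A^2<\theta^p/8$ reveals $s_p$ by rounding.*

*Proof.* (1) The residual $\rho_e=2O_ez^\star-I_ez^\star$ is 1 at the true claim, 2 at the other symbols offered by the true source label, and 0 elsewhere. Half the derivative in $z_{\alpha,\pi}$ of the first two sums of (10), at $z^\star$, is
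$$h_{\alpha,\pi}=-\sum_{e\text{ entering }\alpha}\lambda_e\,\rho_e(\text{claim of }\pi)+2\sum_{e\text{ leaving }\alpha}\lambda_e\sum_{\sigma\text{ offered by }\pi}\rho_e(\sigma)+\frac{g_\alpha}2z^\star_{\alpha,\pi}.$$
At the true label this equals $h_\alpha$. By (9), the last two terms together lie in $[0,g_\alpha]$ for every label. They are largest at the true label, because that label offers every symbol at which $\rho_e$ is nonzero. In particular $-\Lambda_\alpha\le h_\alpha\le0$.

The first term is never positive, and it equals $-\Lambda_\alpha$ at the true label. At a wrong label it is larger by at least $g_\alpha$, by the following three cases.

- In a state cell, some bit wire gains $g_\alpha$ and no wire loses.
- In a decoder with a wrong control claim, the control wire gains $8g_\alpha$. The data wires lose at most $4g_\alpha$ in total.
- In a decoder with the true control claim and a wrong $w$, at least $\ell/4$ data wires gain $4g_\alpha/\ell$ each. The other wires are unchanged.

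It follows that $0\le h_{\alpha,\pi}-h_\alpha\le\Lambda_\alpha\le12b\mu_\alpha$. Including the third sum of (10),
$$\frac12\frac{\partial f}{\partial x_{\alpha,\pi}}(x^\star)=-6b+\frac{h_{\alpha,\pi}-h_\alpha}{\mu_\alpha}\in[-6b,6b].$$
The value is $-6b$ on the support of $x^\star$, and the derivative vanishes on unused coordinates. Moreover $x^\star\ge0$, and $\|x^\star\|_1$ equals the radius of $\mathcal K$. These are the optimality conditions over the $\ell_1$ ball.

(2) We have $\|\rho_e\|^2=4D_e-3$. By (9), the first two sums of (10) at $z^\star$ total at most $b+\sum_\alpha g_\alpha\le b+3$. Since $|g_\alpha\eta_\alpha|\le6b\mu_\alpha$, the third sum is at most $36b^2U$. The two cells of stage 0 give $U\ge2$ and $f^\star\ge1$, so the bounds on $f^\star$ follow. Omitting the constant terms in (10) gives $\|Ax^\star\|^2\le b+2\sum_\alpha g_\alpha\le b+6$.

(3) By (9), a column belonging to $\alpha$ has squared norm at most $(\Lambda_\alpha+2g_\alpha)/\mu_\alpha^2\le Z$. For $\Delta=x-x^\star$, the second sum of (10) gives
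$$\|A\Delta\|^2\ge\sum_\alpha\frac{g_\alpha}2\|z_\alpha-z_\alpha^\star\|^2.\tag{11}$$
Let $x\in\mathcal K$, and let $\mathcal S$ be the support of $x^\star$, which has one coordinate in each cell. The inequality $\|x\|_1\le\|x^\star\|_1$ gives $\|\Delta\|_1\le2\|\Delta_{\mathcal S}\|_1$. By Cauchy–Schwarz and (11), $\|\Delta\|_1\le\sqrt{8U}\|A\Delta\|$. Therefore
$$\mathcal W\le\sqrt{8U}\ \mathbb E\|A^T\xi\|_\infty\le\sqrt{16UZ\ln(2d)}.$$

(4) By (11), both state cells of stage $p$ have $\|z_\alpha-z^\star_\alpha\|<1/2$. ∎

#### 5.6.3. Choice of parameters

We may assume $p\le\sqrt d$, since otherwise the claimed bound is below 1. Choose a large constant $C_0$ and then a much larger constant $C_1$. Let
$$k=\lfloor\sqrt L\rfloor_2,\qquad r_0=1+\frac L{\log_2\ell},\qquad H=C_1\,32^{r_0}\,2^k\,L^4=d^{O(1/\log\log d)}.$$
If $\epsilon^{-1/p}<H$ then $m_\star\le H\delta$, and part (a) follows from Theorem 3, whose instances have $\delta$-sparse minimizers. Part (b) excludes this case. So assume $\epsilon^{-1/p}\ge H$.

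Set $\delta'=\min\{\delta,d/H\}$, which is at least $C_0pL^4$. Let
$$J=\Big\lfloor\frac d{4p}\Big\rfloor_2,\qquad D=\Big\lfloor\frac1H\min\Big\{\frac d{\delta'},\epsilon^{-1/p}\Big\}\Big\rfloor_2\ge1,$$
and let $r$ be the largest integer with $\ell^{r-1}\le\delta'/(C_0pL^4)$. Then $1\le r\le r_0\le L$, $b\le2L$, and
$$\frac{m_\star}{2H^2}\le D\delta'\le\frac dH .$$
The number of labels is at most $d/2+4pbDk2^k\ell^{r-1}\le d$. The number of cells, which is the sparsity of $x^\star$, is at most $6pn_1\le\delta$. Since $k^r=\ell^r/8^r$,
$$|P|=JDk^r\ge\frac d{8p}\cdot\frac{D\delta'}{C_0pL^48^r}\ge\frac{d\,m_\star}{p^2H^3}.\tag{12}$$

**Scales for part (a).** Take $\mu_\alpha=\lceil\sqrt{g_\alpha}\rceil_2$ for state cells and $\mu_\alpha=\lceil\sqrt{g_\alpha/n_t}\rceil_2$ for decoders of level $t$. All strengths are at most 1, and $n_tg_\alpha\le1$ for decoders, so $\mu_\alpha\ge g_\alpha$. Then $U\le20pr$ and $Z\le14bn_1$. Lemma 3 gives $f^\star\le3200pL^3$.

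**Scales for part (b).** Take $\mu_\alpha=\lceil\sqrt{g_\alpha}\rceil_2$ for every cell. Then $U\le24pn_1$, $Z\le14b$, and $\|x^\star\|_A^2\le b+6\le3200pL^3$. The second sum of (10) and the padding rows give $A^TA\succeq I/8$. Since the squared column norms are at most $28L$, the eigenvalue condition of part (b) holds.

**Admissibility.** In both cases Lemma 3 gives $\mathcal W^2=O(pL^4\ell^{r-1})$, which is at most $\delta$ for large $C_0$.

The function $f$ is a weighted sum of $O(d)$ squared affine forms in $x$. For some integer $Q=2^{O(pL)}$, all weights and coefficients are multiples of $1/Q$ of magnitude at most $Q$. Then $Q^3f$ is a sum of squared integer forms with positive integer weights. Write each weight as a sum of four squares, so that each weighted form becomes four integer rows.

The resulting instance has entries of $O(pL)$ bits. The operation only rescales $f$ and $A^TA$. It therefore preserves the minimizer, the width, the eigenvalue condition, and both criteria (2) and (3). The integer instance is admissible.

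**Decoding.** In the normalization of (10), a successful output in either part satisfies
$$\|\hat x-x^\star\|_A^2\le3200pL^3\epsilon\le3200pL^3(HD)^{-p}<\theta^p/8.$$
The last step uses $p\le2^p$, $\theta^{-1}\le2\cdot32^{r+1}LD$ and the choice of $H$. By Lemma 3, the output reveals $s_p$. Lemma 1 and (12) give
$$M\ge\frac{d\,m_\star}{2p^5H^3},$$
which proves both parts. ∎
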